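# A Short Proof of the Mode-Coupling Bounds in Flow Matching, with a Corrected Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (CVPR 2026) study flow matching between two mixtures whose components are well-separated affine copies of one reference pair on a convex set. Their main theorem bounds the straightness, length and Lipschitz constant of the mode-coupled flow by those of the reference flow. We give a proof in this setting that needs one conditional expectation and no lemmas: the mixture flow is the reference flow composed with a random affine map. The straightness and length bounds follow with their original constants. So does the Lipschitz bound, if the covariances are isotropic or each mode is measured in its own Mahalanobis norm. For general covariances in the Euclidean norm, we show that the original Lipschitz bound is false. It needs an additional factor, the square root of the largest condition number of the covariances, and this factor is sharp.

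## 1. Introduction

Flow matching [2, 3, 4] transports a source distribution to a target along a velocity field determined by a coupling of the two. For multimodal targets, Luo et al. [1] propose a mixture source and a *mode coupling*, which pairs each data point with a source sample from its own mode. Their Theorem 3.1 explains the benefit when the modes are separated affine copies of a reference pair. Its proof uses four lemmas, which factorize the coupling, decompose the field by Bayes' rule, and track the field and the straightness under translations and linear maps.

These steps can be replaced by one observation. The mode-coupled interpolant is $T_KX_t$, where $X_t$ is the reference interpolant and $T_K$ is the affine map of an independent random mode $K$. Both $K$ and $X_t$ can be read off from this point, so there is no posterior over modes to compute.

Our contributions are as follows.

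- **A short proof.** For separated affine mixtures (Assumption 1), we derive the straightness, length and Lipschitz bounds together from this observation (Theorem 3.1).
- **A necessary correction.** The supplement of [1] derives the Euclidean bound $\mathrm{Lip}(u_t)\le \mathrm{Lip}(\tilde u_t)$ for arbitrary covariances. We give a counterexample in that generality, which also shows that our replacement is optimal (Proposition 3.3).
- **The companion lower bound.** Theorem 3.2 of [1] shows that a single-component source can force an arbitrarily large Lipschitz constant. For bounded supports, we recover this by differentiating a variance, with a constant that depends on the gap between the modes (Theorem 3.2).

We take the hypotheses and conclusions of [1] as they appear in Sec. 6 of its supplementary material. We have not compared them with the wording of its main text.

## 2. Background and Related Work

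### 2.1. Flow Matching

Given a coupling $(Z_0,Z_1)\sim\pi$ of $p$ and $q$, the interpolant and the velocity field are

$$Z_t=(1-t)Z_0+tZ_1,\qquad u_t(z)=\mathbb E[Z_1-Z_0\mid Z_t=z].$$

The independent coupling is denoted by $\pi_{\rm ind}$. The sampling trajectory solves $\dot Y_t=u_t(Y_t)$ with $Y_0\sim p$. Writing $V_t=u_t(Y_t)$ and $\bar V=\int_0^1V_s\,ds$, define

$$\mathrm{Len}(p,q;\pi)=\mathbb E\int_0^1\|V_t\|\,dt,$$

$$\mathrm{Straightness}(p,q;\pi)=\mathbb E\left[\int_0^1\|V_t\|^2dt-\|\bar V\|^2\right]=\mathbb E\int_0^1\|V_t-\bar V\|^2dt.$$

These definitions presuppose that the ODE has a unique absolutely continuous solution on $[0,1]$ from almost every starting point. We adopt this convention wherever the two quantities appear.

As in [1], the Lipschitz constant of a field on a disjoint union of convex modes is measured within modes. That is, $\mathrm{Lip}(u_t)$ is the largest Euclidean Lipschitz constant of its restrictions to the modes. For a differentiable field this equals $\sup_z\|\nabla u_t(z)\|_{\rm op}$.

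### 2.2. Related Work

**Affine maps and mixtures.** The model and the bounds are due to [1]. The closest earlier work is by Hertrich, Chambolle and Delon [5]. They prove that the field and the rectified coupling are equivariant under a fixed invertible affine map (their Theorem 2(i)), which is the one-mode case of Eq. (3.2) below. They also express the field of a Gaussian mixture as a posterior average (their Theorem 5). Writing a mixture sample as a random affine image of one reference sample is standard, and is used for flow matching sources in [6].

**Regularity of velocity fields.** Benton et al. [7] bound the time-integrated Lipschitz constant from above, and Kunkel [8] gives upper and lower bounds on the Lipschitz constant. Zhu and Lin [9] study singularities caused by heterogeneous sources or targets. Explicit velocity fields are computed in [5, 10], and we claim no novelty for the one-dimensional formulas in our examples. None of these results is used as a step in our proofs.

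## 3. Theoretical Results

Let $\tilde p,\tilde q$ be distributions with mean zero and identity covariance on a convex Borel set $\Omega\subseteq\mathbb R^d$. Let $\tilde u_t:\Omega\to\mathbb R^d$ be their velocity field under $\pi_{\rm ind}$. For $k\in[m]$, fix weights $c_k>0$ summing to one, means $\mu_k$ and positive definite matrices $\Sigma_k$. Put

$$A_k=\Sigma_k^{1/2},\qquad T_kx=\mu_k+A_kx,\qquad \Omega_k=T_k\Omega,\qquad \|v\|_k=\|A_k^{-1}v\|.$$

Let $p_k,q_k$ be the images of $\tilde p,\tilde q$ under $T_k$, and set $p=\sum_kc_kp_k$ and $q=\sum_kc_kq_k$. The *nearest mode* of a point $z$ is $k(z)=\arg\min_j\|z-\mu_j\|_j$. The mode coupling $\pi_{\rm mode}$ draws $Z_1\sim q$ and then $Z_0\sim p_{k(Z_1)}$.

**Assumption 1.** The field $\tilde u_t$ is Lipschitz on $\Omega$ for each $t\in(0,1)$. The sets $\Omega_k$ are pairwise disjoint, and

$$\|z-\mu_k\|_k\le\inf_{w\in\Omega_j}\|z-w\|_j\qquad\text{for all } z\in\Omega_k,\ j\ne k.\tag{3.1}$$

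**Theorem 3.1.** *Under Assumption 1, the velocity field of $\pi_{\rm mode}$ is given by*

$$u_t(T_kx)=A_k\tilde u_t(x),\qquad x\in\Omega,\ k\in[m],\tag{3.2}$$

*and the following hold.*

1. *(Straightness)*

$$\begin{aligned}\mathrm{Straightness}(p,q;\pi_{\rm mode})&=\sum_kc_k\,\mathrm{Straightness}(p_k,q_k;\pi_{\rm ind})\\&\le\Big(\sum_kc_k\|\Sigma_k\|_{\rm op}\Big)\mathrm{Straightness}(\tilde p,\tilde q;\pi_{\rm ind}).\end{aligned}$$

2. *(Length)*

$$\mathrm{Len}(p,q;\pi_{\rm mode})=\sum_kc_k\,\mathrm{Len}(p_k,q_k;\pi_{\rm ind})\le\Big(\sum_kc_k\|\Sigma_k^{1/2}\|_{\rm op}\Big)\mathrm{Len}(\tilde p,\tilde q;\pi_{\rm ind}).$$

3. *(Lipschitz constant) For $t\in(0,1)$, the Lipschitz constant of $u_t$ on $\Omega_k$ in the norm $\|\cdot\|_k$ equals $\mathrm{Lip}(\tilde u_t)$. In the Euclidean norm,*

$$\mathrm{Lip}(u_t)\le\kappa\,\mathrm{Lip}(\tilde u_t),\qquad\kappa=\max_k\|A_k\|_{\rm op}\|A_k^{-1}\|_{\rm op}.$$

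*In particular, $\mathrm{Lip}(u_t)\le\mathrm{Lip}(\tilde u_t)$ when $\Sigma_k=\sigma_k^2I$ for every $k$.*

A conditional expectation is determined only almost surely, and Eq. (3.2) selects the same version as [1].

The next result concerns the single-component source $\tilde p$ with the independent coupling.

**Theorem 3.2.** *Suppose that $\Omega$ has finite diameter $D$. Let $0<\sigma\le1$, and let $\Omega'=\mu+\sigma\Omega$ lie at distance $\delta>0$ from $\Omega$. Let $q$ be the equal mixture of $\tilde q$ and its image under $x\mapsto\mu+\sigma x$. Let $L_t\in[0,\infty]$ be the Lipschitz constant of the velocity field of $(\tilde p,q;\pi_{\rm ind})$ on the convex set $C_t=(1-t)\Omega+t\Omega'$. Then*

$$\int_0^1L_t\,dt\ \ge\ \log\left(\sigma+\sigma^{-1}\right)-\log\left(1+D/\delta\right).$$

The bound diverges as $\sigma\to0$ with $\delta$ bounded below. For $\delta\ge D/\sigma^2$ it is at least $\log\sigma^{-1}$, and hence at least the value $\log\sigma^{-1}-\frac12\log d$ in [1].

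Finally, the factor $\kappa$ in Theorem 3.1 cannot be reduced.

**Proposition 3.3.** *Let $d=2$. For every $m\ge1$ and $\kappa\ge1$, there is a model satisfying Assumption 1, with compact $\Omega$, well-defined trajectories and $\Sigma_k=\mathrm{diag}(\kappa^2,1)$ for all $k$, such that*

$$\mathrm{Lip}(\tilde u_{1/4})=\tfrac43,\qquad\mathrm{Lip}(u_{1/4})=\tfrac43\kappa.$$

## 4. Proofs

**Proof of Theorem 3.1.**

*The nearest mode on $\Omega_k$ is $k$.* A centered law with identity covariance cannot be carried by a half-space whose boundary contains $0$. Hence $0$ is interior to the convex set $\Omega$, and $\mu_j$ is interior to $\Omega_j$. The right side of Eq. (3.1) is therefore strictly less than $\|z-\mu_j\|_j$, so $k(z)=k$ on $\Omega_k$.

*The field.* Take independent $X_0\sim\tilde p$, $X_1\sim\tilde q$ and $K$ with $\mathbb P(K=k)=c_k$. The point $Z_1=T_KX_1$ has law $q$, has nearest mode $K$, and is independent of $X_0$. Thus $Z_0=T_KX_0$ gives $(Z_0,Z_1)\sim\pi_{\rm mode}$. Since $T_K$ is affine,

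$$Z_t=T_KX_t,\qquad\text{where } X_t=(1-t)X_0+tX_1\in\Omega.$$

Conversely, $K=k(Z_t)$ and $X_t=T_K^{-1}Z_t$. Conditioning on $Z_t$ is therefore the same as conditioning on $(K,X_t)$. As $K$ is independent of $(X_0,X_1)$,

$$u_t(Z_t)=\mathbb E[A_K(X_1-X_0)\mid K,X_t]=A_K\tilde u_t(X_t).\tag{4.1}$$

This is Eq. (3.2).

*The three bounds.* Let $\tilde Y$ be the reference trajectory from $X_0$, with velocity $\tilde V$. By Eq. (3.2), the path $T_K\tilde Y$ solves the ODE of $u$ from $Z_0$, so $V_t=A_K\tilde V_t$. Averaging over $K$ gives

$$\mathrm{Straightness}(p,q;\pi_{\rm mode})=\sum_kc_k\,\mathbb E\int_0^1\Big\|A_k\Big(\tilde V_t-\int_0^1\tilde V_s\,ds\Big)\Big\|^2dt,$$

$$\mathrm{Len}(p,q;\pi_{\rm mode})=\sum_kc_k\,\mathbb E\int_0^1\|A_k\tilde V_t\|\,dt.$$

The one-mode case $K\equiv k$ identifies the $k$-th expectations as the straightness and length of $(p_k,q_k;\pi_{\rm ind})$. Parts 1 and 2 now follow from $\|A_kv\|\le\|A_k\|_{\rm op}\|v\|$ and $\|A_k\|_{\rm op}^2=\|\Sigma_k\|_{\rm op}$.

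For distinct $x,y\in\Omega$, Eq. (3.2) also gives

$$\frac{\|u_t(T_kx)-u_t(T_ky)\|_k}{\|T_kx-T_ky\|_k}=\frac{\|\tilde u_t(x)-\tilde u_t(y)\|}{\|x-y\|}.$$

Replacing $\|\cdot\|_k$ by $\|\cdot\|$ multiplies the left side by at most $\|A_k\|_{\rm op}\|A_k^{-1}\|_{\rm op}$. This proves part 3. □

**Remark.** Eq. (3.1) was used only to obtain $k(z)=k$ on $\Omega_k$, which is also what [1] extracts from its separation hypothesis. Any condition with this consequence can replace it. Also, some displays in [1] evaluate the field along the interpolant rather than the trajectory. Parts 1 and 2 hold under that reading too, since Eq. (4.1) is then exactly the identity $V_t=A_K\tilde V_t$.

**Proof of Theorem 3.2.** Let $u_t$ now denote the field of $(\tilde p,q;\pi_{\rm ind})$. Put $\tau=D/(D+\delta)$ and fix $t\in(\tau,1)$. For $x,w\in\Omega$ and $x'\in\Omega'$,

$$\|(1-t)x+tx'-w\|\ge t\delta-(1-t)D>0.$$

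So $C_t$ is disjoint from $\Omega$, and the interpolant lies in $C_t$ exactly when its endpoint comes from the second component. On $C_t$, the field is therefore that of $W_t=(1-t)X_0+t(\mu+\sigma X_1)$ with $(X_0,X_1)\sim\tilde p\otimes\tilde q$. In other words, $u_t(W_t)=\mathbb E[\dot W_t\mid W_t]$.

Let $W'$ be an independent copy of $W$, and put $\Delta_t=W_t-W_t'$. Then $\mathbb E\|\Delta_t\|^2=2d\,v(t)$, where $v(t)=(1-t)^2+\sigma^2t^2$. Differentiating, and conditioning on $(W_t,W_t')$, gives

$$d\,|v'(t)|=\big|\mathbb E\langle\Delta_t,\dot\Delta_t\rangle\big|=\big|\mathbb E\langle\Delta_t,u_t(W_t)-u_t(W'_t)\rangle\big|\le2d\,v(t)L_t.$$

Thus $L_t\ge\frac12|(\log v)'(t)|$ on $(\tau,1)$. The function $v$ has its minimum $\sigma^2/(1+\sigma^2)$ at $t_*=1/(1+\sigma^2)$. If $\tau\le t_*$, integrating on both sides of $t_*$ yields

$$\int_\tau^1L_t\,dt\ge\log\frac{\sqrt{v(\tau)v(1)}}{v(t_*)}\ge\log\frac{(1-\tau)(1+\sigma^2)}{\sigma}.$$

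The last expression is the claimed bound. If $\tau>t_*$, it is less than $\log\sigma\le0$, and the claim is trivial. □

**Proof of Proposition 3.3.** Put

$$r=\sqrt3,\qquad R=R^{-1}=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad A=\begin{pmatrix}\kappa&0\\0&1\end{pmatrix}.$$

Let $\tilde p=\tilde q$ be uniform on the square $\Omega=R[-r,r]^2$. This law has mean zero and identity covariance. Take $A_k=A$, $\mu_k=(0,10k)$ and any weights. The modes are disjoint, and Eq. (3.1) holds because its left side is at most $\sqrt6$ while its right side is at least $10-2\sqrt6$.

The coordinates along the sides of the square are independent, so

$$\tilde u_t(Ry)=R\,\big(f_t(y_1),f_t(y_2)\big)^\top,\tag{4.2}$$

where $f_t$ is the field in Lemma 4.1 below. By that lemma, $\tilde u_t$ is Lipschitz and has well-defined trajectories. The same holds for $u_t$ by Eq. (3.2), since a continuous path in $\bigcup_k\Omega_k$ cannot switch between disjoint compact modes.

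At $t=1/4$, the slope of $f_t$ is $-4/3$ for $|y|<r/2$ and $4/3$ for $r/2<|y|<r$. Hence $\mathrm{Lip}(\tilde u_{1/4})=4/3$. On the open set where $r/2<y_1<r$ and $|y_2|<r/2$,

$$\nabla\tilde u_{1/4}(Ry)=\frac43\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\nabla u_{1/4}(T_kRy)=A\,\nabla\tilde u_{1/4}(Ry)\,A^{-1}=\frac43\begin{pmatrix}0&\kappa\\\kappa^{-1}&0\end{pmatrix}.$$

The last matrix has norm $4\kappa/3$, matching the upper bound in Theorem 3.1. The interpolant has positive density at these points, so no other version of the field has a smaller constant. □

### 4.1. Auxiliary lemma

This computation is needed only for Proposition 3.3.

**Lemma 4.1.** *Let $U_0,U_1$ be independent and uniform on $[-r,r]$. Their velocity field satisfies $f_{1-t}=-f_t$ and, for $0<t\le1/2$,*

$$f_t(y)=\begin{cases}-\dfrac{y}{1-t},&|y|\le(1-2t)r,\\[2mm]\dfrac{1-2t}{2t(1-t)}\,(y-r\operatorname{sgn}y),&(1-2t)r<|y|\le r.\end{cases}$$

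*Each $f_t$ with $t\in(0,1)$ is Lipschitz. The ODE $\dot y=f_t(y)$ has a unique solution on $[0,1]$ from every $y_0\in(-r,r)$.*

**Proof.** Exchanging $U_0$ and $U_1$ gives the symmetry. Given $U_t=y$, the variable $U_1$ is uniform on the interval $\{s\in[-r,r]:|y-ts|\le(1-t)r\}$. Its midpoint is $0$ in the first case and $(y-(1-2t)r\operatorname{sgn}y)/(2t)$ in the second. The formula follows from $U_1-U_0=(U_1-U_t)/(1-t)$.

The field is bounded by $r$, vanishes at $\pm r$, and is Lipschitz uniformly for $t$ in compact subsets of $(0,1)$. By boundedness, a solution from $y_0\in(-r,r)$ stays in the first case for a short time, where it must equal $(1-t)y_0$. The Picard–Lindelöf theorem continues it uniquely within $[-r,r]$ for $t<1$, and boundedness extends it to $t=1$. □

## 5. Further Comparison with Similar Works

**What is simplified.** The proof in [1] first decomposes the mixture (Lemmas 6.1 and 6.2) and then changes variables in each component (Lemmas 6.3 and 6.4). Citing [5] would shorten the second stage but leave the first. Eq. (4.1) performs both at once, without densities or Bayes' rule. The resulting identity $V_t=A_K\tilde V_t$ holds path by path, so straightness and length need no transformation rules of their own.

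**Where the Lipschitz statements differ.** The proof in [1] uses $\|AJA^{-1}\|_{\rm op}=\|J\|_{\rm op}$ for the reference Jacobian $J$. Conjugation preserves eigenvalues, but in general it does not preserve the operator norm.

The failure persists with a Gaussian source and a smooth field. Take $m=1$ and $\Omega=\mathbb R^2$ in the construction of Proposition 3.3. Replace the uniform variables by $U_0\sim\mathcal N(0,1)$ and $U_1=(\varepsilon+G)/\sqrt2$, where $\varepsilon$ is a fair sign, $G\sim\mathcal N(0,1)$, and $U_0,\varepsilon,G$ are independent. Gaussian regression given $\varepsilon$, followed by averaging over $\varepsilon$, gives

$$f_t(y)=\frac{3t/2-1}{w_t}\,y+\frac{1-t}{\sqrt2\,w_t}\tanh\frac{ty}{\sqrt2\,w_t},\qquad w_t=(1-t)^2+\frac{t^2}2\in\left[\tfrac13,1\right].$$

This field is smooth and Lipschitz uniformly in $t\in[0,1]$. By Eq. (4.2), the upper right entry of $\nabla u_t$ is $\kappa\,(f_t'(y_1)-f_t'(y_2))/2$. Taking $y_1=0$ and $y_2\to\infty$ shows that $\mathrm{Lip}(u_t)\ge\kappa\,t(1-t)/4$, whereas $\mathrm{Lip}(\tilde u_t)$ does not depend on $\kappa$.

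**The lower bound.** The two-mode example and the comparison of variances in Theorem 3.2 come from [1]. Applying the standard energy estimate to the interpolant removes the Jacobian ODE and the assumption of a bi-Lipschitz flow map. The argument in [1] also treats the segments heading to the two modes as disjoint at all times, although both families start in $\Omega$. Our restriction to $t>\tau$ repairs this step and produces the term $\log(1+D/\delta)$.

## 6. Limitations

As in [1], Theorem 3.1 requires separated modes, with the same weights and affine maps in the source and the target. It does not cover overlapping Gaussian components, and its Lipschitz bound compares only points in the same mode. Theorem 3.2 assumes bounded $\Omega$, and for nearby modes its constant can be weaker than the one asserted in [1].
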